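# The Price of One-Way Communication in Matching Bandits with Collision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning in two-sided markets where agents can signal to each other only by causing collisions. The arms' preferences divide the agents into layers, and signals never travel upward. We determine how much this increases the number of rounds spent out of equilibrium, compared with a central planner that is asymptotically optimal on every instance. If the goal is the agent-optimal stable matching, the worst-case factor is exactly $e/(e-1)\approx1.58$. If any stable matching is acceptable, the worst-case factor is unbounded: it is $\Theta(\log K/\log\log K)$ with $K$ arms. With a single layer, both factors are $1$. The first result rests on a solution of online preemptive open shop scheduling with arbitrarily many machines. The second rests on the lattice of stable matchings.

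## 1 Introduction

Participants in an online labor market discover their preferences by trying partners, and their trials get in each other's way. A platform could coordinate these trials. Without one, agents can still exchange messages through deliberate collisions. Zhang, Wang and Fang [25] used this idea to obtain logarithmic regret. They also observed that the channel is directed, and that an agent who cannot be heard by $j$ cannot change the stable partner of $j$.

Such an agent can, however, change how $j$ *ought to explore*, since they need samples from the same arms. This raises a question: *how much does one-way communication cost, compared with the best that a platform could do?*

We use the model of [25] with Bernoulli rewards. There are $M$ agents and $K\ge\max(M,2)$ arms. Arm $k$ has a strict preference $\succ_k$ over agents. In each of $T$ rounds, every agent pulls an arm. The agent $j$ whom arm $k$ prefers among those pulling it *wins* it and receives an independent reward of mean $u_{jk}$. The others observe a collision and receive nothing. An agent knows $M,K,T$ and sees only her own outcomes. An *instance* is a matrix $u\in(0,1)^{M\times K}$ with distinct entries in each row. The smallest gap within a row is $\Delta$.

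A matching gives every agent a different arm. It is *stable* if no agent prefers to her own arm one that is empty or that prefers her to its holder. The *optimal* stable matching gives every agent her best stable partner. We consider two objectives:

- under **opt**, the only *target* is the optimal stable matching;
- under **st**, every stable matching is a target.

In both cases,
$$\mathrm{Cost}(T)=\mathbb E\,\#\{t\le T:\text{ the pulls in round }t\text{ do not form a target}\}.$$
These are the mismatch cost of [7] and the binary stable regret of [3]. The optimal regret of [25] is at most $M\cdot\mathrm{Cost}_{\rm opt}(T)$.

All limits are for $T\to\infty$ with the market fixed. An algorithm is *consistent* if its cost is $o(T^a)$ for every $a>0$ and every instance. A *central planner* knows the arms' preferences, sees all outcomes and chooses all pulls. We show that the best cost of a consistent planner is $(C(u)+o(1))\log T$, with $C(u)$ given in Definition 2.

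The *price* $\pi$ of a profile of arm preferences is the infimum of the $\rho\ge1$ for which some decentralized algorithm satisfies
$$\limsup_{T\to\infty}\ \mathrm{Cost}(T)/\log T\le\rho\,C(u)\qquad\text{for every instance }u.\tag{1}$$
Our lower bounds hold even if agents know the profile and share random bits. Our algorithm needs neither.

**Table 1.** Comparison with earlier results.

| Work | Setting | Result |
|---|---|---|
| ML-ETC [25] | general, decentralized | $\mathrm{Cost}_{\rm opt}=O(K\log T/\Delta^2)$ |
| Basu [3] | general, both sides learn, planner or shared flags | upper and lower bounds on $\mathrm{Cost}_{\rm st}$ that need not match |
| Xu et al. [24] | common arm preference, planner | exact regret constants |
| This paper | general, planner | exact constants $C_{\rm opt}(u)$ and $C_{\rm st}(u)$ |
| This paper | general, decentralized | worst-case prices $e/(e-1)$ and $\Theta(\log K/\log\log K)$ |

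### 1.1 Our Main Contribution

We give an algorithm, ML-PSC, and matching lower bounds.

1. **Optimal stable matching.** Every market has $\pi_{\rm opt}\le e/(e-1)$. Every market with at least $3n-1$ layers has $\pi_{\rm opt}\ge1/(1-(1-1/n)^n)$. The price therefore tends to $e/(e-1)$ along any sequence of markets whose number of layers grows without bound.
2. **Any stable matching.** The largest value of $\pi_{\rm st}$ over markets with $K$ arms is $\Theta(\log K/\log\log K)$.
3. **One layer.** If all agents can reach each other, ML-PSC attains the planner's constant on every instance.

The main idea is that the layers behave like the arrivals of an online problem. Each layer must decide what to sample, and when, without knowing the needs of those below it. Under opt, only the timing causes a loss. Under st, a layer must also choose which stable matching to verify, and a poor choice congests arms that later layers need.

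### 1.2 Related Work

Regret in matching markets was introduced in [19]. One strand of work improves its dependence on $M$, $K$ and $\Delta$, either for a common arm preference [22, 23] or for general markets [14, 15, 25]. Basu [3] and Chen, Gao and Zhang [7] count rounds out of equilibrium, in models where the arms also learn. Basu leaves a tight instance-dependent bound open. We obtain one for the case where only the agents learn.

The closest work on exact constants is by Xu, Ma, Weng and Xia [24]. For a planner and a common arm preference, they split the Graves–Lai program [12] into sampling quotas and a schedule that serves them. We use the same split. Our change of measure is that of Lai and Robbins [16], and minimizing over several correct answers appears in [9]. The pattern of estimating, testing and falling back follows [17].

A second strand is online scheduling. For preemptive open shops with jobs revealed one at a time, the optimal ratios are $4/3$ for two machines [6] and $27/19$ for three [4]. Cohen, Peng and Wajc [8] obtain the tight ratio $e/(e-1)$ for bipartite edge coloring with unknown maximum degree, when edge multiplicities are negligible compared with that degree. Naor, Srinivasan and Wajc [20] allow large multiplicities when the degree is known. We need large multiplicities and an unknown degree together, and know of no earlier tight bound for this case.

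Our scheduler combines the random ranks and deletion argument of RANKING [13] with calibrated acceptance probabilities, as in contention resolution [18]. The geometric hard instance comes from [5, 8]. The exponential potential and nested hard instance for st adapt ideas from online load balancing [1, 2].

## 2 The ML-PSC Algorithm

### 2.1 Brief Introduction

Multi-Layer Plan, Schedule and Commit (ML-PSC) uses the parameters
$$\delta=(\log T)^{-1/4},\qquad \tau=\lceil\log^2T\rceil,\qquad r=\lceil\sqrt{\log\log T}\rceil .$$
The length of each step depends only on $M,K,T$, so agents stay synchronized. Ties are broken by a fixed rule.

**Algorithm 1: ML-PSC**

1. *Initialization.* Learn the ranks, estimate the means roughly, and broadcast both.
2. *Planning.* Layer by layer, choose a target and the sample sizes needed to verify it.
3. *Exploration.* Collect these samples according to an online schedule.
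4. *Exploitation.* Test the estimates, repair them if necessary, and commit.

### 2.2 Communication Protocol

This subsection adapts the protocol of [25].

**Definition 1.** The *communication graph* has an edge $i\to j$ if $i\succ_kj$ for some arm $k$. Its strongly connected components are the *layers*.

Any two agents are joined by an edge. The layers can therefore be ordered $L_1,\dots,L_H$ so that every arm prefers each agent of an earlier layer to each agent of a later one. Unlike [25], we always form the graph from all the arms.

For each arm $k$, spend $M$ rounds in which every agent pulls $k$ until she wins it, and then pulls another arm. The round in which she wins is her rank on $k$. Her rank on arm 1 is her index, so each layer consists of consecutive indices.

To broadcast a bit, the sender sets her flag to that bit and all others clear theirs. The agents then make $M-1$ passes through all triples $(i,j,k)$ with $i\ne j$. In the round for $(i,j,k)$, agent $j$ pulls $k$, agent $i$ pulls $k$ if and only if her flag is set, and the rest avoid $k$. Agent $j$ sets her flag if she collides. Flags spread exactly along the edges of the graph.

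Messages start with a 1, so an agent knows whom she hears. An agent of $L_p$ thus receives exactly the messages of $L_1,\dots,L_p$, in a number of rounds per bit that does not depend on $T$.

We use two standard facts [21, Chapter 2]. All stable matchings of a market use the same set of arms. Also, the *join* $\mu\vee\nu$ of two stable matchings, which gives each agent the better of her two arms, is a stable matching.

Let $B_1$ be the set of all arms. *Submarket $p$* has agents $L_p$ and arms $B_p$. Let $A_p$ be the arms that its stable matchings use, and put $B_{p+1}=B_p\setminus A_p$.

**Proposition 1.**
(a) The targets of the market are exactly the unions of one target from each submarket.
(b) Under any decentralized algorithm, the law of the history of $L_1,\dots,L_p$ does not depend on the means of later layers.

All proofs are in the Appendix.

### 2.3 Initialization Phase

After learning their ranks, the agents pull the arms in round-robin order, offset by index. Each takes $\lceil\delta\log T\rceil$ samples of every arm. They broadcast their ranks and reward totals. Let $\tilde u$ be the matrix of empirical means.

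Write $\mathrm{kl}$ for the Bernoulli divergence. A row of $\tilde u$ is *regular* if its entries lie in $(0,1)$ and any two of them, $x$ and $y$, satisfy
$$|x-y|>4\delta,\qquad(1+\sqrt\delta)\,\mathrm{kl}(x+\sigma\delta,\,y-2\sigma\delta)\ge\mathrm{kl}(x,y),\quad\text{where }\sigma=\operatorname{sign}(y-x).\tag{2}$$
A layer *aborts* if it or an earlier layer has an irregular row. Aborted agents pull arm 1 throughout the next phase.

### 2.4 Planning and Exploration Phase

#### 2.4.1 Planning

We describe planning for an instance $u$. The algorithm applies it to the rows of $\tilde u$ in the layers that have not aborted.

Given a matching $\mu$, agent $j$ *envies* arm $k$ if $u_{jk}>u_{j\mu(j)}$.

**Proposition 2.** Whether $\mu$ is a target depends on the means only through the set of envy pairs.

For a nonnegative matrix $w$, let $D(w)$ be its largest row or column sum.

**Definition 2.** Let $\mu$ be a target of submarket $p$, and consider the pairs in $L_p\times B_p$.

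- A pair is *free* if some target contains it. For any other pair, put $d_{jk}=\mathrm{kl}(u_{jk},u_{j\mu(j)})$.
- A set $S$ of pairs outside $\mu$ is *critical* if $\mu$ stops being a target when envy is reversed on exactly these pairs.
- A *certificate* for $\mu$ assigns $\eta_{jk}\in[0,1/d_{jk}]$ to the non-free pairs so that $\sum_{(j,k)\in S}\eta_{jk}d_{jk}\ge1$ for every critical $S$ with no free pair.

A *plan* consists of a target and a certificate for each submarket. We view its certificates as one $M\times K$ matrix $\eta$, with zeros elsewhere, and define
$$C(u)=\min_{\text{plans}}D(\eta).$$

Taking $\eta=1/d$ always gives a certificate, so $C(u)\le K/(2\Delta^2)$ by Pinsker's inequality. Envy for an empty arm destroys stability, so every plan satisfies
$$\eta_{jk}=1/d_{jk}\qquad(j\in L_p,\ k\in B_{p+1}).\tag{3}$$

If $H=1$, the agents know this and choose an optimal plan. Otherwise they use the following rules, in which layer $p$ needs only the data of $L_1,\dots,L_p$.

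**Rule for opt.** Layer $p$ chooses the certificate that minimizes $D$ of the rows chosen so far, including its own.

**Rule for st.** Call $(j,k)$ a *threat* to $\mu$ if $k$ is empty in the submarket or prefers $j$ to its holder. The critical sets are those that contain a threat. Hence $\mu$ has a least certificate $\eta^\mu$, equal to $1/d_{jk}$ on non-free threats and to zero elsewhere.

Let $C_p$ be the value of $C_{\rm st}$ for the first $p$ layers. It is nondecreasing in $p$, and positive by (3). Let $\Lambda$ be the integer power of two in $[C_p,2C_p)$. Layers with the same $\Lambda$ form an *epoch*.

A stable matching $\mu$ of submarket $p$ is *admissible* if $D(\eta^\mu)\le\Lambda$. For any stable $\mu$, define its load vector by $f^\mu_k=\sum_j\eta^\mu_{jk}/\Lambda$ for $k\in B_{p+1}$, and $f^\mu_k=0$ otherwise. With $b=\lceil(\log2K)^{1/3}\rceil$ and $s=2b^2$, layer $p$ proceeds as follows.

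1. Let $x$ be the sum of the loads chosen earlier in this epoch, and put $\omega_k=b^{x_k}$.
2. Choose an admissible $\mu^0$ that minimizes $\omega\cdot f^{\mu^0}$.
3. For $i=1,\dots,s$, put $\mu^i=\mu^{i-1}\vee\nu$, choosing the admissible $\nu$ that minimizes $\omega\cdot f^{\mu^i}$.
4. Output $\mu^s$ with its least certificate.

**Proposition 3.** The rule for opt gives $D(\eta)=C_{\rm opt}(u)$. The rule for st gives $D(\eta)\le\alpha_KC_{\rm st}(u)$, where
$$\alpha_K=4b^2+6+4\log_b(2K)=O(\log K/\log\log K).$$

#### 2.4.2 Scheduling

A *schedule* of length $Z$ for a demand matrix $w$ consists of sets $W_{jk}\subseteq[0,Z)$ of measure $w_{jk}$. Each is a finite union of intervals, and two sets that share an agent or an arm are disjoint. Offline, length $D(w)$ is attainable, with a number of intervals bounded in terms of $M$ and $K$ [11]. ML-PSC uses such a schedule if $H=1$.

**Example 1.** Suppose all arms rank $1\succ2\succ3$. Agent 1 needs one unit of time on arm $k$, and agent 2 needs one unit on arm $k'$. Let their explorations overlap for $z$ units. If agent 3 needs nothing, the cost is $2-z$ and the optimum is $1$. If she needs one unit on each arm, the cost is $2+z$ and the optimum is $2$. Agents 1 and 2 cannot hear which case holds, so they lose a factor of at least $4/3$ in one of them.

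**Theorem 1 (online open shop).** For every integer $r\ge1$, there is a deterministic rule that fixes the sets of row $j$ before reading row $j+1$, and produces a schedule of length $\beta_rD(w)$, where
$$\beta_r=\frac1{1-(1+1/r)^{-r}}\ \longrightarrow\ \frac e{e-1}.$$
Each $W_{jk}$ consists of at most $Mr^K2^{MKr}$ intervals.

The rule keeps the time axis divided into intervals called *cells*. Each cell carries a label $\ell_k\in\{1,\dots,r\}$ for every arm $k$. Put $g_a=\frac1r(1+\frac1r)^{-a}$. Let $D_j$ be the value of $D$ on the first $j$ rows, with $D_0=0$.

**Algorithm 2: scheduling row $j$**

1. Append $[\beta_rD_{j-1},\beta_rD_j)$ and cut it into $r^K$ equal cells, one for each label vector.
2. For $a=1,\dots,r$, and within each $a$ for $k=1,\dots,K$, perform step $(j,a,k)$:
   - Let $E$ be the set of times at which $\ell_k=a$ and neither $j$ nor $k$ is assigned yet.
   - Cut every cell into a *heads* part and a *tails* part. The heads fraction is $\beta_rg_aw_{jk}/|E|$, or zero if $w_{jk}=0$.
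   - Add the heads part of $E$ to $W_{jk}$.

The content of the theorem is that the heads fraction never exceeds one.

#### 2.4.3 Exploration

Let $(\hat\mu,\eta)$ be the plan for $\tilde u$, with arm sets $\hat A_p$ and $\hat B_p$. Here and in Section 2.5, "free" and "target" refer to $\tilde u$. Put
$$w_{jk}=(1+\sqrt\delta)\eta_{jk}+2\delta$$
on the non-free pairs of each $L_p\times\hat B_p$, and $w_{jk}=0$ elsewhere. Schedule $w$, using Algorithm 2 if $H\ge2$.

In rounds $t=0,\dots,\tau-1$ of this phase, agent $j\in L_p$ acts as follows.

- If $t/\log T\in W_{jk}$, she pulls $k$.
- If nobody in $L_p$ is scheduled, she pulls $\hat\mu(j)$.
- Otherwise she pulls an arm of $\hat A_p$ on which nobody in $L_p$ is scheduled. One exists because $|\hat A_p|=|L_p|$.

Every scheduled pull wins. Indeed, earlier layers pull either other scheduled arms or arms outside $\hat B_p$, and later layers cannot interfere.

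Next, each pair $(j,k)$ gets a block of $\tau$ rounds. If the pair is free, the layer of $j$ plays a target containing it. In all other cases, layers play $\hat\mu$.

### 2.5 Exploitation Phase

Agent $j\in L_p$ *passes* if she has not aborted and, for every $k\in\hat B_p$, the mean of her new samples is within $\delta$ of $\tilde u_{jk}$. She uses the scheduled samples for a non-free pair, and the pair's own block for a free pair. The results are broadcast.

Let $p^*$ be the first layer with a failing agent, or $H+1$ if there is none. For $K\tau$ rounds, the layers before $p^*$ play $\hat\mu$ while the others sample $\hat B_{p^*}$ in round-robin order. All agents then take part in a broadcast of the new totals.

The layers before $p^*$ commit to $\hat\mu$. The others commit to the optimal stable matching of the remaining market under the new estimates. By Proposition 1(a), each agent has the data needed to compute her own arm.

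### 2.6 Cost Analysis

**Theorem 2.** In every market and on every instance, ML-PSC with the corresponding planning rule satisfies
$$\limsup_{T\to\infty}\frac{\mathrm{Cost}_{\rm opt}(T)}{\log T}\le\frac e{e-1}C_{\rm opt}(u),\qquad\limsup_{T\to\infty}\frac{\mathrm{Cost}_{\rm st}(T)}{\log T}\le\frac e{e-1}\alpha_KC_{\rm st}(u).$$
If $H=1$, the bounds improve to $C_{\rm opt}(u)$ and $C_{\rm st}(u)$. A central planner attains these improved bounds in every market.

*Proof sketch.* With accurate estimates, only the schedule contributes at order $\log T$. Inaccurate estimates are too rare for the repair to matter. The certificates ensure that a wrong target passes the test with probability at most $1/T$. Appendix D gives the proof.

## 3 Lower Bounds

**Theorem 3.** Let $n\ge2$.

(a) Under either objective, every consistent algorithm, even a planner, satisfies $\liminf\mathrm{Cost}(T)/\log T\ge C(u)$.

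(b) Every profile with $H\ge3n-1$ has $\pi_{\rm opt}\ge1/(1-(1-1/n)^n)$.

(c) For every $K\ge3n^{n+1}$, some profile with $K$ arms and $n$ layers has $\pi_{\rm st}\ge n/2$.

(d) The supremum of $\pi_{\rm opt}$ over two-layer profiles is at least $(1+\sqrt3)/2$.

Together with Theorem 2, this gives
$$\sup_{\text{all markets}}\pi_{\rm opt}=\frac e{e-1},\qquad\max_{\text{markets with }K\text{ arms}}\pi_{\rm st}=\Theta\!\left(\frac{\log K}{\log\log K}\right).$$

**Dependence on depth.** The construction for (b) needs only $n$ layers if the first has $n$ agents and there are $n$ spare arms. One might guess that its formula is the exact price at depth $n$. Part (d) refutes this, since $(1+\sqrt3)/2>4/3$.

**Dependence on the objective.** The weaker objective is never more expensive in absolute terms. Its price is larger because a planner can exploit the choice among stable matchings much better than the layers can.

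## 4 Further Discussion on Possible Improvements

**Finite horizons and computation.** Our results concern the leading coefficient of the cost, with $T$ known. The lower-order terms are large, and the computations can be exponential in the size of the market.

**Sharper prices.** We do not determine the largest $\pi_{\rm opt}$ at a fixed depth $H\ge2$, or the leading constant in the growth of $\pi_{\rm st}$.

## Appendix

### A Proofs of Propositions 1 and 2

**Proposition 1.** Let $\mu$ be stable. By induction, the layers before $p$ occupy exactly the arms outside $B_p$. An arm of $B_p$ that $L_p$ does not use is empty or held by a later layer, so it would accept any agent of $L_p$. Hence $\mu$ is stable in submarket $p$, and uses $A_p$ there.

Conversely, a union of stable matchings of the submarkets is stable, because each arm outside $B_p$ prefers its holder to every agent of $L_p$. The stable matchings thus form a product, whose optimal element is optimal in each factor. This proves (a).

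For (b), a later layer never wins against $L_1,\dots,L_p$. Their feedback is therefore determined by their own pulls and rewards. ∎

**Proposition 2.** The claim is immediate for st. For opt we use the improvement cycles of [10]. Suppose that $\mu$ is stable and has the same envy pairs under $u$ and $v$, and that the optimal stable matching under $v$ is $\mu'\ne\mu$. We show that $\mu$ is not optimal under $u$ either.

Let $J=\{j:\mu'(j)\ne\mu(j)\}$. Each $j\in J$ envies $\mu'(j)$. By stability this arm has a holder under $\mu$, who must also belong to $J$. Hence $\mu'(J)=\mu(J)$.

For $k\in\mu(J)$, let $h(k)$ be the agent whom $k$ prefers among those who envy it. Then $h(k)\in J$, since otherwise she and $k$ would block $\mu'$. The map $k\mapsto\mu(h(k))$ on $\mu(J)$ therefore has a cycle. Give each arm $k$ of this cycle to $h(k)$.

The result is a matching in which every agent who moves is better off under $u$. If $(j,k)$ blocked it, then $j$ would envy $k$ under $\mu$. For $k$ on the cycle this contradicts the choice of $h(k)$. For $k$ off the cycle it contradicts the stability of $\mu$. So the new matching is stable and improves on $\mu$. ∎

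### B Proof of Proposition 3

**Objective opt.** Let $\eta^*$ be an optimal plan. Suppose the rows chosen by the first $p-1$ layers have $D\le C_{\rm opt}$, and append the rows of $\eta^*$ for $L_p$.

The old rows, and the sums of columns outside $B_p$, do not change. The new rows are rows of $\eta^*$. In the columns of $B_p$, all entries so far agree with $\eta^*$, by (3) and the uniqueness of the target. So layer $p$ has a choice that keeps $D\le C_{\rm opt}$, and the claim follows by induction.

**Objective st.** We first show that, entrywise,
$$\eta^{\mu\vee\nu}\le\eta^\mu+\eta^\nu,\qquad f^{\mu\vee\nu}\le\min(f^\mu,f^\nu).\tag{4}$$
Let $(j,k)$ be a non-free threat to $\mu\vee\nu$. Either $k$ is empty in all three matchings, or its holder in the join also holds it in one of the two, say $\mu$. So $(j,k)$ is a threat to $\mu$, and
$$u_{jk}<u_{j\mu(j)}\le u_{j,(\mu\vee\nu)(j)}.$$
Since $\mathrm{kl}(x,y)$ increases in $y$ for $y>x$, we get $\eta_{jk}^{\mu\vee\nu}\le\eta^\mu_{jk}$. For $k\in B_{p+1}$ the argument applies to both $\mu$ and $\nu$. This proves (4).

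Let $f$ be the load chosen by a layer, and let $\nu$ be admissible. By (4), join number $i$ lowers the weighted load by at least $\omega\cdot(f^{\mu^{i-1}}-f^\nu)^+\ge\omega\cdot(f-f^\nu)^+$. The initial weighted load is at most $\omega\cdot f^\nu$. Hence
$$\omega\cdot(f-f^\nu)^+\le\frac1s\,\omega\cdot f^\nu.\tag{5}$$

Fix an epoch. Let $(\nu_p)$ be the targets of an optimal plan for the layers up to its end. For the layers $p$ of the epoch, the $\nu_p$ are admissible and $\sum_pf_k^{\nu_p}\le1$ for each $k$.

Write $f_p$ for the load chosen by layer $p$. Put $z_p=(f_p-f^{\nu_p})^+\in[0,1]^K$, and let $y$ be the running sum of the $z_p$ in the epoch. Then $y\le x\le y+1$ throughout.

Consider $\Psi=\sum_kb^{y_k}$. Since $b^z-1\le bz$ on $[0,1]$, inequality (5) shows that layer $p$ raises $\Psi$ by at most
$$b\,\omega\cdot z_p\le\frac bs\,\omega\cdot f^{\nu_p}\le\frac{b^2}s\sum_kb^{y_k^{\rm end}}f_k^{\nu_p}.$$
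Summing over $p$ gives $\Psi^{\rm end}-K\le\Psi^{\rm end}/2$. Thus $x_k^{\rm end}\le1+\log_b(2K)$ for every $k$.

The values of $\Lambda$ over all epochs sum to at most $4C_{\rm st}$. The layers $p$ with $k\in B_{p+1}$ therefore contribute at most $4(1+\log_b2K)C_{\rm st}$ to column $k$. The only other contribution comes from the layer with $k\in A_p$, if there is one. By (4), the certificate of any single layer has $D\le(s+1)\Lambda\le2(s+1)C_{\rm st}$. This bounds that contribution and all row sums. Adding the two bounds gives $\alpha_KC_{\rm st}$. ∎

### C Proof of Theorem 1

Put $G_a=g_1+\dots+g_a=1-(1+1/r)^{-a}$. Then $1-G_a=rg_a$ and $\beta_rG_r=1$. Write $\mathrm{vol}(X)=|X|/\beta_r$, so the axis has volume $D_j$ while row $j$ is processed.

It suffices to prove that $\mathrm{vol}(E)\ge g_aw_{jk}$ at each step $(j,a,k)$. The step then assigns volume exactly $g_aw_{jk}$, and so $|W_{jk}|=\beta_rG_rw_{jk}=w_{jk}$. Disjointness holds by construction. Each row creates at most $r^K$ cells and each step at most doubles their number, which gives the bound on intervals.

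Assume the inequality for all earlier steps. The *record* of a point consists of the row at which it was appended and its heads and tails so far. All cells are cut in the same proportions. Hence, for a uniformly random point of the axis, the label vector is uniform and independent of the record.

At a fixed point, the process is as follows. Each row scans the arms in order of label and then index, and takes the first unassigned arm whose step shows heads. Compare this *true run* with the *reduced run*, which has the same record and labels but omits arm $k$.

(i) After each row, every arm unassigned in the reduced run is unassigned in the true run. This follows by induction: if the true run takes an arm that is available in the reduced run, that arm is the first choice there too.

(ii) Until the true run takes $k$, the two runs coincide.

Let $U$ be the set of points at which $j$ is still unassigned in the reduced run just before step $(j,a,k)$. By (i), $U$ contains every point at which $j$ is still unassigned in the true run. Therefore
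$$\mathrm{vol}(U)\ge D_j-G_a\sum_{k'}w_{jk'}\ge(1-G_a)D_j=rg_aD_j.$$
Membership in $U$ depends only on the record and the labels of arms other than $k$. So
$$\mathrm{vol}(U\cap\{\ell_k=a\})=\mathrm{vol}(U)/r\ge g_aD_j.$$
By (ii), a point of this set belongs to $E$ unless $k$ is already assigned there. The points with $\ell_k=a$ at which $k$ is assigned have volume
$$g_a\sum_{i<j}w_{ik}\le g_a(D_j-w_{jk}).$$
Subtracting gives $\mathrm{vol}(E)\ge g_aw_{jk}$. ∎

### D Proof of Theorem 2

Let $T$ be large. Regularity and Pinsker's inequality give $\eta_{jk}\le1/(32\delta^2)$. The schedule therefore ends within $O(\log^{3/2}T)\le\tau$ rounds. Each $W_{jk}$ has $(\log T)^{o(1)}\le\delta\log T$ intervals, and rounding loses at most one round per interval. So each scheduled pair receives
$$n_{jk}\ge\big((1+\sqrt\delta)\eta_{jk}+\delta\big)\log T\tag{6}$$
samples. Given $\tilde u$, all pulls in the exploration phase are fixed, so the test samples are independent.

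**Accurate estimates.** Let $\mathcal G$ be the event that all initial means and all test means are within $\delta/2$ of the truth. Each uses at least $\delta\log T$ samples. By Hoeffding's inequality,
$$\Pr(\mathcal G^c)\le4MK\exp(-\tfrac12\log^{1/4}T).$$
There are $O(\log^2T)$ rounds before commitment, so on $\mathcal G^c$ they contribute $o(1)$ to the expected cost.

On $\mathcal G$, every row is regular, since the two divergences in (2) have ratio $1+O(\delta)$. Moreover, $\tilde u$ orders each row as $u$ does, and every agent passes. The two instances have the same targets and critical sets, and their divergences have ratios $1+o(1)$. Hence $C(\tilde u)\le(1+o(1))C(u)$.

By Proposition 1(a), a round on $\mathcal G$ can be off target only during initialization, a broadcast or the schedule. Initialization and broadcasts take $o(\log T)$ rounds. The schedule takes at most $\beta_rD(w)\log T+1$ rounds, where $D(w)\le(1+\sqrt\delta)D(\eta)+2K\delta$. Proposition 3 now gives the stated coefficients.

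**Wrong commitment.** It remains to show that the final matching is a target with probability $1-O(1/T)$.

Condition on $\tilde u$. Suppose that for some non-aborted layer, $\hat\mu$ is not a true target of its submarket, and let $p$ be the first such layer. Then $\hat B_p=B_p$. We show that all of $L_p$ passes with probability at most $1/T$. Here "free" and "critical" refer to $\tilde u$.

If some free pair of this layer has $|\tilde u_{jk}-u_{jk}|>2\delta$, passing requires an error above $\delta$ from $\tau$ samples. This has probability at most $2e^{-2\delta^2\tau}\le1/T$.

Otherwise, let $S$ be the set of pairs in $L_p\times B_p$ on which envy relative to $\hat\mu$ differs between $\tilde u$ and $u$. It is critical by Proposition 2. It contains no free pair, because estimated gaps exceed $4\delta$.

Take $(j,k)\in S$, and write $x=\tilde u_{jk}$ and $y=\tilde u_{j\hat\mu(j)}$. If $x<y$, then
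$$u_{jk}>u_{j\hat\mu(j)}\ge y-2\delta>x+\delta.$$
By Chernoff's bound, (2) and (6), this pair passes with probability at most
$$\exp\big(-n_{jk}\,\mathrm{kl}(x+\delta,y-2\delta)\big)\le T^{-\eta_{jk}\mathrm{kl}(x,y)}.$$
The case $x>y$ is symmetric. Since $\eta$ is a certificate, the product over $S$ is at most $1/T$.

Thus, with probability at least $1-1/T$, all layers before $p^*$ commit to true targets. The repair misorders a row with probability at most $2MKe^{-\tau\Delta^2/2}=o(1/T)$. Outside these events the final matching is a target, by Proposition 1(a).

Finally, a planner, or the agents when $H=1$, can use an optimal plan and an offline schedule for the non-aborted layers. The same proof then gives the coefficient $C(u)$. ∎

### E Proof of Theorem 3

Let $N_{jk}$ be the number of rounds in which $j$ wins $k$.

**Lemma 1.** Fix a consistent algorithm, an instance $u$ and $\varepsilon\in(0,1)$. With probability $1-o(1)$, there is a plan with $N_{jk}\ge(1-\varepsilon)\eta_{jk}\log T$ for all $j,k$.

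*Proof.* Call a target *frequent* if it is played in at least $T/(2K^M)$ rounds. By Markov's inequality, some target is frequent with probability $1-o(1)$.

Fix a target $\mu$ and, in one submarket, a critical set $S$ with no free pair. Let $F$ be the event that $\mu$ is frequent and $\sum_SN_{jk}d_{jk}\le(1-\varepsilon)\log T$.

Form an instance $v$ by moving each $u_{jk}$ with $(j,k)\in S$ just across $u_{j\mu(j)}$, so that $\mathrm{kl}(u_{jk},v_{jk})\le(1+\varepsilon/2)d_{jk}$. Earlier submarkets are unchanged, so $\mu$ is not a target under $v$. Hence $\Pr_v(F)\le2K^M\mathrm{Cost}_v(T)/T$.

For each pair in $S$, the log-likelihood ratio of its first $m$ rewards is a sum of i.i.d. terms of mean $\mathrm{kl}(u_{jk},v_{jk})$ under $u$. By the strong law, its largest deviation from its mean over $m\le(\log T)/d_{jk}$ is $o(\log T)$ almost surely.

Since $(1-\varepsilon)(1+\varepsilon/2)<1-\varepsilon/2$, the log-likelihood ratio of the history is at most $(1-\varepsilon/2)\log T$ on $F$, outside an event of probability $o(1)$. By consistency,
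$$\Pr_u(F)\le T^{1-\varepsilon/2}\Pr_v(F)+o(1)=o(1).$$

There are finitely many choices of $(\mu,S)$. If none of their events occurs, then $\eta_{jk}=\min\{1/d_{jk},\,N_{jk}/((1-\varepsilon)\log T)\}$ defines certificates for any frequent target. ∎

**Part (a).** A round in which a non-free pair wins is off target. In one round, each agent wins at most one arm and each arm has at most one winner. By Lemma 1, with probability $1-o(1)$ there are therefore at least $(1-\varepsilon)C(u)\log T$ off-target rounds. Take expectations and let $\varepsilon\to0$. ∎

For the remaining parts, suppose a decentralized algorithm satisfies (1). It is then consistent. Let $\lambda$ be large. We use two kinds of entries, always chosen distinct within a row.

- An *easy* entry has mean below $1/4$.
- A *hard* entry of size $c$ has mean $x\in(1/4,1/2)$ with $1/\mathrm{kl}(x,1/2)\in[\lambda c,\lambda c+1]$.

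By Pinsker's inequality, a gap of at least $1/4$ gives $1/d\le8$.

**Part (b).** Give each agent $j$ mean $1/2$ on arm $j$. All her other means will be smaller, so the target is $\mu(j)=j$. Call the last $n$ arms *shared*. At least $n$ agents lie below layer $2n-1$, so the shared arms belong to $B_{2n}$.

Group 1 consists of agents $1,\dots,n$. For $2\le i\le n$, group $i$ is one agent of layer $n+i-1$. Put $c_i=(n/(n-1))^{i-1}$. In instance $u^{(i)}$, each agent of each group $h\le i$ has a hard entry of size $c_h/n$ on every shared arm. All other entries are easy. We choose the instances so that $u^{(i)}$ and $u^{(n)}$ agree on the first $n+i-1$ layers.

Since $c_h-c_{h-1}=c_h/n$, the sizes in any row or column of $u^{(i)}$ sum to at most $c_i$. Thus $C_{\rm opt}(u^{(i)})\le\lambda c_i+8K$.

Let $X_i$ count the rounds in which someone from groups $1,\dots,i$ wins a shared arm. By Proposition 1(b), it has the same law under $u^{(n)}$ as under $u^{(i)}$. Hence, under $u^{(n)}$,
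$$\mathbb EX_i\le(\rho(\lambda c_i+8K)+o(1))\log T.$$

Let $Y$ be the total number of wins of shared arms by all the groups. By (3) and Lemma 1, $\mathbb EY\ge(1-o(1))\lambda nc_n\log T$.

If $i$ is the first group to win a shared arm in some round, that round adds at most $n-i+1$ to $Y$. It adds one to each of $X_i,\dots,X_n$. So $Y\le\sum_iX_i$. Letting $T\to\infty$ and then $\lambda\to\infty$ gives
$$nc_n\le\rho\sum_{i=1}^nc_i=\rho\,nc_n\big(1-(1-1/n)^n\big).\qquad∎$$

**Part (c).** *The market.* There are $n^{n+1}$ *outside* arms, indexed by the strings in $[n]^{n+1}$.

For $p=1,\dots,n$, layer $p$ contains an *auditor* and the *workers* $(p,i,y)$, where $i\in[n]$ and $y\in[n]^{n+1-p}$. The workers with the same $p$ and $i$ form a *block*, which we arrange in a cycle. Every agent also has her own *home* arm. This uses at most $3n^{n+1}$ arms, and any further arms are easy for everyone.

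Every arm ranks earlier layers above later ones. Within its owner's layer, a home arm ranks its owner first. A worker's home ranks the auditor second. These groups are strongly connected, so they are indeed the layers.

For $\theta\in[n]^{n+1}$, define an instance as follows.

- Every agent has mean $1/2$ on her home.
- Every worker has mean $3/4$ on the home of her successor in the cycle.
- Worker $(p,i,y)$ has a hard entry of size 1 on the outside arm $\theta_1\cdots\theta_{p-1}\,i\,y$.
- Every auditor has a hard entry of size 1 on one fixed home in each block of her layer.

All other entries are easy. The rows of layer $p$ are chosen to depend only on $\theta_1,\dots,\theta_{p-1}$.

*Stable matchings.* By induction on $p$, the homes of layer $p$ are available to it. Stability then gives each of its agents an arm at least as good as her home. So the auditor stays at home, and each block is either entirely *at home* or entirely *shifted* along its cycle. All these choices are stable. In particular, no hard pair is free.

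If a block is at home, its workers' hard pairs need $\eta\in[\lambda,\lambda+1]$, and the auditor's hard pair in that block is not a threat. If it is shifted, its workers' hard pairs need $\eta\le8$, while the auditor's pair becomes a threat and needs $\eta\in[\lambda,\lambda+1]$.

*The planner's cost.* In each layer $p$, shift only block $\theta_p$. Every auditor then has one large entry. An outside arm gets a large entry only from the layer at which its string first differs from $\theta$. So every row and column has at most one large entry, and $C_{\rm st}\le\lambda+8K$.

*The agents' cost.* Draw $\theta$ uniformly, and let $\bar R$ be the cost averaged over $\theta$. Put $m=(1-\varepsilon)\lambda\log T$. Let $J_p$ be the set of blocks of layer $p$ whose hard arm the auditor wins at least $m$ times. Then $m\,\mathbb E|J_p|\le\bar R$. By Proposition 1(b), $J_p$ is independent of $\theta_p$, so
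$$\Pr(\theta_p\in J_p)\le\bar R/(mn).$$

In each layer $p$, one worker has her hard entry on the outside arm $\theta$, and she belongs to block $\theta_p$. By Lemma 1, with probability $1-o(1)$, either $\theta_p\in J_p$ or she wins arm $\theta$ at least $m$ times. All wins of this arm occur in distinct off-target rounds. Therefore
$$\bar R\ge m\sum_{p=1}^n\Big(1-\frac{\bar R}{mn}-o(1)\Big)=mn-\bar R-o(m).$$
By (1), $\rho(\lambda+8K)\ge(1-\varepsilon)\lambda n/2$. Let $\lambda\to\infty$ and $\varepsilon\to0$. ∎

**Part (d).** Take $n$ agents in the first layer, one agent in the second, and $K=2n+1$. Agent $j$ has mean $1/2$ on arm $j$, and the last $n$ arms are shared. Agent $i\le n$ has a hard entry of size 1 on the $i$-th shared arm. The last agent has either no hard entry, or hard entries of size 1 on two shared arms. All other entries are easy. In the two cases, $C_{\rm opt}$ is at most $\lambda+8K$ and $2\lambda+8K$ respectively.

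Measure time in units of $\lambda\log T$, and omit terms that vanish as $T\to\infty$ and then $\lambda\to\infty$. We may assume $\rho<n$. Let $Y_t$ be the number of first-layer agents who win their hard arm in round $t$. By Proposition 1(b), the history of these agents has the same law in all the instances.

Lemma 1 gives $\mathbb E\sum_tY_t\ge n$. The first instance gives $\mathbb E\#\{t:Y_t>0\}\le\rho$. By Cauchy–Schwarz,
$$\mathbb E\sum_tY_t(Y_t-1)\ge n(n/\rho-1).$$
So the first layer holds both arms of a uniformly random shared pair for at least $(n/\rho-1)/(n-1)$ units in expectation.

If these are the hard arms of the last agent, Lemma 1 requires her to win them for 2 further units. Averaging over the pair gives
$$2\rho\ge2+\frac{n/\rho-1}{n-1}.$$
As $n\to\infty$, this becomes $2\rho^2-2\rho-1\ge0$, that is, $\rho\ge(1+\sqrt3)/2$. ∎
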